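# A SHORT PROOF OF THE PERFORMANCE LIMITS FOR ESTIMATORS OF THE DISTRIBUTION OF THE LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leeb and Pötscher (2006) showed that the distribution function of the Lasso cannot be estimated uniformly consistently, even locally. Their setting is Gaussian linear regression with known variance, fixed dimension, a nonsingular limiting design, and a penalty of order $n^{1/2}$. This note proves their lower bounds from the first-order condition of the Lasso and the Neyman–Pearson inequality, without using the limit distribution of the Lasso. The proof gives an explicit size for the neighborhood involved. It also gives the bound $1/2$ at a fixed positive error tolerance when the regressors are correlated. The companion results for the James–Stein and Hodges estimators follow in a few lines each.

## 1. INTRODUCTION

The precision of a shrinkage estimator depends on the unknown parameter, so it has to be estimated as well. Leeb and Pötscher (2006), henceforth LP, proved that in several standard examples this cannot be done uniformly well. Their central and most demanding example, Theorem 2.2 in LP, concerns the c.d.f. of the Lasso with correlated regressors.¹

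Their proof starts from the local limit distribution of the Lasso (Knight and Fu, 2000), which is the law of the minimizer of a random convex function. It locates continuity points of this law (Lemmas A.2 and A.3) and takes a second limit using Geyer (1996) (Lemma A.4). It then transfers the result back to finite samples (Lemma 3.5). The lower bounds follow from contiguity, total variation estimates, and a subdivision argument (Lemmas 3.1, 3.2, A.1, and B.1, and Corollary 3.4).

The proof given here replaces this chain by three finite-sample facts.

1. When all coefficients are several standard errors from zero, the Lasso equals a fixed shift of least squares with high probability. Markov's inequality bounds the exceptional probability.
2. If an estimator vanishes with positive probability, its c.d.f. at $t$ jumps as a function of the parameter at $-t/\sqrt n$. No formula for the c.d.f. is needed to see this.
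3. A single Neyman–Pearson inequality turns either fact into lower bounds, for consistent as well as for arbitrary estimators.

The ingredients have a history. Comparing two parameter values is the method of Le Cam (1973). Constrained risk inequalities (Brown and Low, 1996; Duchi and Ruan, 2018) likewise convert accuracy at one point into failure at another. Testing along sign vectors is LP's idea. LP also use the jump at $-t/\sqrt n$ for diagonal limiting designs and for Hodges' estimator, reading it off from explicit formulas. Pötscher and Leeb (2009) and Pötscher and Schneider (2009) obtain related bounds for orthogonal regressors, where the c.d.f. is again explicit.

The first-order condition is a standard tool for the distribution of the Lasso (Zhou, 2014). Closest to the first fact is the work of Ewald and Schneider (2018, 2020). It contains the shifted normal laws that arise for large coefficients, as well as the probability that the Lasso vanishes. The contribution of this note is to show that these elementary facts suffice for LP's theorem, and that the jump argument needs no orthogonality. I know of no earlier proof for correlated regressors other than LP's.

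Section 2 states the results, numbered as in LP. Section 3 contains two general lemmas, and Section 4 concludes. Proofs are in the Appendixes. No result of LP is used.

## 2. PERFORMANCE LIMITS FOR ESTIMATORS OF THE RISK OR DISTRIBUTION

In each example the data vector $Y$ has law $P_{n,\theta}=N(X\theta,I)$, where $\theta\in\mathbb R^k$ and $k$ is fixed. The matrix $X$ is nonrandom and depends on $n$. The matrices $Q_n=X'X/n$ are nonsingular and converge to a positive definite $Q$.

Inequalities between vectors, including strict ones, hold in every coordinate. Write $\|\cdot\|$ for the Euclidean norm and $\iota=(1,\dots,1)'$. The c.d.f.s of $N(0,1)$ and $N(0,\Sigma)$ are $\Phi$ and $\Phi_\Sigma$.

Let $\varphi_n(\theta)$ be the real quantity to be estimated. For an estimator $T_n$ and $\delta,\rho>0$, put $B_n=\{\theta:\|\theta\|<\rho/\sqrt n\}$ and

$$
M_n(T_n)=\sup_{\theta\in B_n}P_{n,\theta}\big(|T_n-\varphi_n(\theta)|>\delta\big),
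\qquad
M_n^*=\inf_{T_n}M_n(T_n).
$$

The infimum is over all estimators. Call $T_n$ *consistent at zero* if $T_n-\varphi_n(0)\to0$ in $P_{n,0}$-probability. Every consistent estimator has this property. Two conclusions recur:

$$
\lim_{n\to\infty}M_n(T_n)=1\quad\text{for every $T_n$ that is consistent at zero,}\tag{1}
$$

$$
\liminf_{n\to\infty}M_n^*\ge \tfrac12 .\tag{2}
$$

### 2.1. The Risk of the James–Stein Estimator

Let $y_1,\dots,y_n$ be independent $N(\theta,I_k)$ with $k\ge3$, so that $Q_n=I_k$. Let $\hat\theta_{JS}=(1-(k-2)/(n\|\bar y\|^2))\bar y$. The formula of James and Stein (1961) for the scaled risk is

$$
nE_{n,\theta}\|\hat\theta_{JS}-\theta\|^2=2+2h(\sqrt n\|\theta\|),
\qquad
h(r)=\frac{k-2}{2}\Big(1-E\frac{k-2}{k-2+2N_r}\Big),
$$

where $N_r$ is Poisson with mean $r^2/2$. The function $h$ is continuous and strictly increasing, and $h(0)=0$.

**THEOREM 2.1.** *Let $\varphi_n(\theta)$ be this scaled risk, and let $\rho>0$ and $0<\delta<h(\rho)$. Then (1) holds, and $M_n^*\ge1-\Phi(h^{-1}(\delta)/2)$ for every $n$. This bound tends to $1/2$ as $\delta\downarrow0$.*

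### 2.2. The Distribution of the Lasso

The Lasso $\hat\theta$ (Tibshirani, 1996) minimizes $\|Y-X\theta\|^2+\lambda_n\|\theta\|_1$. The $\lambda_n>0$ are nonrandom, and $\lambda_n/\sqrt n\to\lambda\in(0,\infty)$. Fix $t\in\mathbb R^k$ and let

$$
\varphi_n(\theta)=P_{n,\theta}\big(\sqrt n(\hat\theta-\theta)\le t\big).
$$

For $e\in\{-1,1\}^k$ put $\Psi(e)=\Phi_{Q^{-1}}(t+\lambda Q^{-1}e/2)$. With $\Lambda\sim N(-Qt,Q)$, define

$$
\Delta(t)=\tfrac12\big(\max_e\Psi(e)-\min_e\Psi(e)\big),
\qquad
\Delta_0(t)=\tfrac12P\big(\|\Lambda\|_\infty\le\lambda/2\big).
$$

Note that $\Delta_0(t)$ is always positive. Let $\mu$ and $\nu$ be the smallest and largest eigenvalues of $Q$, and put $K=\mu^{-1/2}+\lambda/(2\mu)$. The main theorem is the following.

**THEOREM 2.2.**

*(i) Let $0<\delta<\Delta(t)$ and $\rho>\rho_0$, where $\rho_0=kK/(\Delta(t)-\delta)$. Then (1) holds, and*

$$
\liminf_{n\to\infty}M_n^*\ \ge\ 1-\Phi(\rho_0\sqrt\nu)\ >\ 0.\tag{3}
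$$

*(ii) Let $0<\delta<\Delta_0(t)$ and $\rho>\|t\|$. Then (1) and (2) hold.*

Part (i) gives conclusions (12) and (13) of LP for the same range of $\delta$. In LP the radius is an unspecified large number depending on $t$, $\delta$, $Q$, and $\lambda$. The bound (3) is at least the value $1-\Phi(\rho\sqrt\nu)$ that their proof yields.

Part (ii) implies their remaining conclusion (14), namely $\sup_{\delta>0}\liminf_n M_n^*\ge1/2$ for large $\rho$ when $\Delta(t)>0$. It is stronger in three respects: the bound $1/2$ holds at a fixed $\delta$, every $\rho>\|t\|$ is allowed, and $\Delta(t)>0$ is not required.

**THEOREM 2.3.** *Suppose that $Q$ is diagonal; the $Q_n$ need not be. Then $\Delta(t)>0$, and (1) and (2) hold whenever $0<\delta<\Delta(t)$ and $\rho>\|t\|$.*

### 2.3. The Distribution of Hodges' Estimator

Let $y_1,\dots,y_n$ be independent $N(\theta,1)$, and let $\hat\theta_H=\bar y\,\mathbf 1(\sqrt n|\bar y|>c_n)$ with $0<c_n\to\infty$. Fix $t\in\mathbb R$ and put $\varphi_n(\theta)=P_{n,\theta}(\sqrt n(\hat\theta_H-\theta)\le t)$.

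**THEOREM 2.4.** *Let $\rho>|t|$. For each $n$, $M_n^*\ge1/2$ if $0<2\delta<\Phi(t+c_n)-\Phi(t-c_n)$. Moreover, (1) and (2) hold for every $0<\delta<1/2$.*

## 3. GENERAL LOWER RISK BOUNDS

The Gaussian model and the notation of Section 2 remain in force. The first lemma is a Gaussian counterpart of Lemmas 3.1 and 3.2 in LP, and it applies to any $\varphi_n$.

**LEMMA 3.1.** *Let $\theta_n,\vartheta_n\in B_n$ and $g_n=|\varphi_n(\theta_n)-\varphi_n(\vartheta_n)|$.*

*(i) If $g_n>2\delta$ for a given $n$, then $M_n^*\ge1-\Phi(\|X(\theta_n-\vartheta_n)\|/2)$.*

*(ii) If $\liminf_n g_n>2\delta$, then (1) holds.*

The second lemma applies to the c.d.f. of an arbitrary estimator.

**LEMMA 3.2.** *Let $\tilde\theta$ be any estimator of $\theta$, let $\varphi_n(\theta)=P_{n,\theta}(\sqrt n(\tilde\theta-\theta)\le t)$, and let $\rho>\|t\|$. Put*

$$
J_n=P_{n,-t/\sqrt n}\big(\max_i\tilde\theta_i=0\big).
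$$

*(i) If $J_n>2\delta$ for a given $n$, then $M_n^*\ge1/2$.*

*(ii) If $\liminf_nJ_n>2\delta$, then (1) and (2) hold.*

## 4. CONCLUSION

In the Gaussian setting of Section 2.2, two features of the Lasso account for LP's bounds. Its shift relative to least squares changes with the signs of the coefficients, which gives the threshold $\Delta(t)$. It also vanishes with a probability that stays bounded away from zero on $B_n$, which gives the bound $1/2$. Both features are visible in the first-order condition at a fixed sample size. By Lemma 3.2, the second argument applies to any estimator that has the second feature.

## NOTE

1. Comparisons with LP rest on the appendixes of that paper, the part that was available to me. Its theorems are restated here from the assumptions used and the conclusions reached in the proofs given there.

## APPENDIX A: Proofs for Section 2

**Proof of Theorem 2.1.** Take $h^{-1}(\delta)<r<\rho$. Apply Lemma 3.1 with $\vartheta_n=0$ and any $\theta_n$ of norm $r/\sqrt n$. Here $g_n=2h(r)>2\delta$ and $\|X\theta_n\|=r$. Hence (1) holds and $M_n^*\ge1-\Phi(r/2)$. Let $r\downarrow h^{-1}(\delta)$. ∎

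**Proof of Theorem 2.2.** Put $a_n=\lambda_n/(2\sqrt n)$, $b=\sqrt n\hat\theta$, and $S=X'Y/\sqrt n\sim N(\sqrt nQ_n\theta,Q_n)$. The one-sided partial derivatives of the Lasso objective at its minimizer give

$$
S=Q_nb+a_ns,\qquad s\in[-1,1]^k,\qquad s_i=\operatorname{sign}(b_i)\ \text{ if } b_i\ne0.\tag{A.1}
$$

(i) By (A.1), the error $U=b-\sqrt n\theta$ satisfies

$$
U=Z-a_nQ_n^{-1}s,\qquad Z=Q_n^{-1}S-\sqrt n\theta\sim N(0,Q_n^{-1}).
$$

Let $\mu_n$ be the smallest eigenvalue of $Q_n$. Since $E\|Z\|^2\le k/\mu_n$ and $\|s\|\le\sqrt k$, for every $\theta$,

$$
E_{n,\theta}\|U\|\le\sqrt k\,K_n,\qquad\text{where } K_n=\mu_n^{-1/2}+a_n/\mu_n\to K.\tag{A.2}
$$

Fix $r\in(\rho_0,\rho)$. For $e\in\{-1,1\}^k$, let the true parameter be $\theta_n(e)=re/\sqrt{kn}\in B_n$. On the event $\|U\|<r/\sqrt k$, each $b_i=U_i+re_i/\sqrt k$ has sign $e_i$. On that event $s=e$, and so $U=Z-a_nQ_n^{-1}e$. Markov's inequality now gives

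$$
\big|\varphi_n(\theta_n(e))-\Phi_{Q_n^{-1}}(t+a_nQ_n^{-1}e)\big|
\le P_{n,\theta_n(e)}\big(\|U\|\ge r/\sqrt k\big)\le kK_n/r .
$$

The normal probability on the left converges to $\Psi(e)$. Choose $e$ to maximize $\Psi$ and $f$ to minimize it. Since $r>\rho_0$,

$$
\liminf_{n\to\infty}\big[\varphi_n(\theta_n(e))-\varphi_n(\theta_n(f))\big]\ge2\Delta(t)-2kK/r>2\delta .
$$

Lemma 3.1(ii) gives (1). Also $\limsup_n\|X(\theta_n(e)-\theta_n(f))\|\le2r\sqrt\nu$, so Lemma 3.1(i) gives $\liminf_nM_n^*\ge1-\Phi(r\sqrt\nu)$. Letting $r\downarrow\rho_0$ proves (3).

(ii) If $\|S\|_\infty\le a_n$, then (A.1) gives $b'Q_nb=b'S-a_n\|b\|_1\le0$, so $\hat\theta=0$. At $\theta=-t/\sqrt n$, the vector $S$ is $N(-Q_nt,Q_n)$. With $\tilde\theta=\hat\theta$ in Lemma 3.2, it follows that

$$
J_n\ge P_{n,-t/\sqrt n}\big(\|S\|_\infty\le a_n\big)\to2\Delta_0(t)>2\delta .
$$

Lemma 3.2(ii) completes the proof. ∎

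**Proof of Theorem 2.3.** Keep the preceding notation and let $\theta=-t/\sqrt n$. Put

$$
S^*=Qb+a_ns=S+(Q-Q_n)b.
$$

By (A.2), $b=U-t$ is bounded in probability. Hence $S^*$ converges in distribution to $\Lambda$.

Since $Q$ is diagonal, $S_i^*=Q_{ii}b_i+a_ns_i$. Thus $b_i\le0$ if and only if $S_i^*\le a_n$, and $b_i<0$ if and only if $S_i^*<-a_n$. Consequently,

$$
J_n=P_{n,\theta}(S^*\le a_n\iota)-P_{n,\theta}(S^*<-a_n\iota)
\to P(\Lambda\le\lambda\iota/2)-P(\Lambda<-\lambda\iota/2).
$$

The matrix $Q^{-1}$ is diagonal with positive diagonal entries, and $Q^{-1}\Lambda+t\sim N(0,Q^{-1})$. So the limit equals $\Psi(\iota)-\Psi(-\iota)$. Moreover, $\Psi$ is strictly increasing in each coordinate of $e$, so this difference is $2\Delta(t)>0$. Apply Lemma 3.2(ii). ∎

**Proof of Theorem 2.4.** Here $J_n=P_{n,-t/\sqrt n}(\sqrt n|\bar y|\le c_n)=\Phi(t+c_n)-\Phi(t-c_n)$, which tends to one. Apply Lemma 3.2. ∎

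## APPENDIX B: Proofs for Section 3

**Proof of Lemma 3.1.** Both parts follow from the Neyman–Pearson inequality. For any event $A$, any real $z$, and $d=\|X(\theta-\vartheta)\|$, it states that

$$
P_{n,\vartheta}(A)\ge\Phi(z)\quad\Longrightarrow\quad P_{n,\theta}(A)\ge\Phi(z-d).\tag{B.1}
$$

To verify it, assume $d>0$, the case $d=0$ being trivial. The variable $V=(Y-X\vartheta)'X(\theta-\vartheta)/d$ is $N(0,1)$ under $\vartheta$ and $N(d,1)$ under $\theta$. The likelihood ratio is $L=\exp(dV-d^2/2)$. With $c=\exp(dz-d^2/2)$, the product $(\mathbf 1_A-\mathbf 1_{\{V\le z\}})(L-c)$ is nonnegative. Taking its expectation under $\vartheta$ gives

$$
P_{n,\theta}(A)-\Phi(z-d)\ge c\,\big(P_{n,\vartheta}(A)-\Phi(z)\big),
$$

which proves (B.1).

(i) Let $d=\|X(\theta_n-\vartheta_n)\|$ and $A=\{|T_n-\varphi_n(\vartheta_n)|\le\delta\}$. If $P_{n,\vartheta_n}(A)<\Phi(d/2)$, the error probability at $\vartheta_n$ exceeds $1-\Phi(d/2)$. Otherwise (B.1) gives $P_{n,\theta_n}(A)\ge1-\Phi(d/2)$, and on $A$ one has $|T_n-\varphi_n(\theta_n)|\ge g_n-\delta>\delta$.

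(ii) Choose $\eta>0$ with $\liminf_ng_n>2(\delta+\eta)$. For large $n$, one of the two points, say $\theta_n$, satisfies $|\varphi_n(\theta_n)-\varphi_n(0)|>\delta+\eta$. On $A_n=\{|T_n-\varphi_n(0)|\le\eta\}$ the error at $\theta_n$ therefore exceeds $\delta$.

Consistency at zero gives $P_{n,0}(A_n)\to1$. Since $\theta_n\in B_n$ and $Q_n$ converges, $\|X\theta_n\|$ is bounded by some constant $D$. By (B.1), $\liminf_nP_{n,\theta_n}(A_n)\ge\Phi(z-D)$ for every $z$. Let $z\to\infty$. ∎

**Proof of Lemma 3.2.** Fix $n$. Put $\vartheta=-t/\sqrt n$ and $\theta_\epsilon=\vartheta-\epsilon\iota$. Both lie in $B_n$ for small $\epsilon>0$. By the definition of $\varphi_n$,

$$
\varphi_n(\vartheta)=P_{n,\vartheta}(\tilde\theta\le0),
\qquad
\varphi_n(\theta_\epsilon)=P_{n,\theta_\epsilon}(\tilde\theta\le-\epsilon\iota)\le P_{n,\theta_\epsilon}(\tilde\theta<0).
$$

As $\epsilon\downarrow0$, the last probability tends to $P_{n,\vartheta}(\tilde\theta<0)$ by Scheffé's lemma. Since $\{\tilde\theta\le0\}\setminus\{\tilde\theta<0\}=\{\max_i\tilde\theta_i=0\}$,

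$$
\liminf_{\epsilon\downarrow0}\big[\varphi_n(\vartheta)-\varphi_n(\theta_\epsilon)\big]\ge J_n .
$$

(i) For all small $\epsilon$, Lemma 3.1(i) gives $M_n^*\ge1-\Phi(\epsilon\|X\iota\|/2)$. Let $\epsilon\downarrow0$.

(ii) Part (i) gives (2). For (1), choose $\epsilon=\epsilon_n$ so small that $\theta_\epsilon\in B_n$ and $\varphi_n(\vartheta)-\varphi_n(\theta_\epsilon)>J_n-1/n$. Then apply Lemma 3.1(ii). ∎
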